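# Efficient Minimax Denoising of Stable Polynomial Models at Signal Strength $N^{1/4+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods recover a noisy rank-one tensor with $N$ entries at signal strength of order $N^{1/4}$, for every fixed order and every shape without a dominant axis. We show that this exponent is not special to tensors. Let $X=\lambda x+Z$, where $Z$ is standard Gaussian in $\mathbb R^N$ and $x$ lies in a subset $V$ of the unit ball. Assume that $V$ is *stable*: to any fixed accuracy, it is determined by approximate values of polynomially many polynomials of bounded degree whose coefficient tensors have bounded unfolding norm. No convexity, smoothness or symmetry is required. For fixed $\varepsilon>0$ and $\lambda\ge N^{1/4+\varepsilon}$, we prove that a polynomial-time estimator, given these polynomials, asymptotically attains the minimax risk over $V$ to within any fixed additive error. We also prove that Gaussian priors are asymptotically least favorable. The exponent $1/4$ is optimal under the tensor PCA conjecture. The upper bound uses only second moments of the noise, so it also applies to completion and compressed sensing.

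## 1 Introduction

Structure in high-dimensional data is often expressed by polynomial constraints. A tensor has rank one, for example, when the $2\times2$ minors of its unfoldings vanish. We study the recovery of such a signal from

$$X=\lambda x+Z,\qquad x\in V\subseteq\mathbb B,\qquad Z\sim\mathcal N(0,I_N),\tag{1.1}$$

where $\mathbb B$ is the unit ball of $\mathbb R^N$ and $\lambda$ is known. The benchmark is the minimax risk

$$R_\lambda(V)=\inf_{\hat x}\,\sup_{x\in V}\mathbf E\|\hat x-x\|^2 .$$

When $\lambda\gg\sqrt N$, the estimate $X/\lambda$ is already consistent. Below this level one must use the structure of $V$, and optimal estimators typically search over an exponentially large set.

The best understood example is tensor PCA [20], in which $V$ consists of rank-one tensors. Donoho and Feldman [7] determined the thresholds of unfolding and partial tracing, allowing axes of different lengths. Unless the axes being estimated are very long, the threshold is $N^{1/4}$. It depends on the tensor only through its number of entries. For cubical tensors of order three, recovery is statistically possible once $\lambda\gg N^{1/6}$, and it is conjectured that no efficient method succeeds when $\lambda\le N^{1/4-\varepsilon}$ [12, 18].

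A threshold that ignores order and shape suggests a general law. Could another polynomial model remain computationally hard at $N^{1/3}$, or all the way up to $\sqrt N$? For stable models, we prove that this cannot happen.

### 1.1 Contributions and related work

Each result below holds for $\lambda\ge N^{1/4+\varepsilon}$, for large $N$, and up to an arbitrarily small fixed additive error.

- **Gaussian surrogates (Theorem 2.1).** Take any $x\in\mathbb B$ and polynomially many polynomials of bounded degree and bounded unfolding norm. From $X$ we efficiently compute a Gaussian law on which they have the same values as at $x$. We also estimate $x$ as accurately as if it had been drawn from that law.
- **No computational gap (Theorems 3.1 and 3.2).** For every stable class, the minimax risk is attained in polynomial time. It equals the largest Bayes risk of a Gaussian prior concentrated near the class. A relaxed statement holds for arbitrary classes.
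- **Sampling models (Theorem 4.2).** The upper bound holds for any independent, identically distributed, unbiased measurements with bounded covariance.

Efficient recovery near $N^{1/4}$ has been established one model at a time: for rank-one tensors [4, 7, 13, 14, 20], for low Tucker rank [27], and, at the corresponding sample size $\sqrt N$, for tensor completion [3]. For symmetric rank-one tensors, a larger polynomial running time lowers the constant in the threshold [17, 19]. These results are finer than ours on their own models, and their proofs use the tensor structure.

General theories of efficient minimax estimation assume convexity. Pinsker [23] showed that Gaussian priors are asymptotically least favorable for ellipsoids. Linear estimators are optimal up to a constant factor for quadratically convex orthosymmetric sets [8], and up to a logarithmic factor for intersections of centered ellipsoids [16]. Neykov [21] treats certain type-2 convex bodies up to polylogarithmic factors. These guarantees are multiplicative, whereas ours are additive. For nonconvex classes one can project onto a convex relaxation, at a statistical cost that depends on the relaxation [5]. Theorem 3.2 is a Pinsker theorem without convexity.

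The polynomials we allow are hard to optimize. Maximizing a single quartic of bounded unfolding norm on the sphere, to constant accuracy, includes the best separable state problem. That problem has no polynomial-time algorithm under the exponential time hypothesis [11]. It is solvable in time $\exp(\widetilde O(\sqrt N))$ [2, 15], so the square root of the dimension is a natural scale there as well.

Our proof uses three known devices: Gaussian interpolation as in Stein's method, the energy decrement of weak regularity lemmas [9, 25], and matrix multiplicative weights [26], used as in online learning of quantum states [1]. The new ingredients are a pair of multilinear inequalities (Lemma 2.2) and a noise-reducing recursion built on them.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $T\in(\mathbb R^N)^{\otimes p}$ and $S\subseteq[p]$, the unfolding $\mathrm{Mat}_S(T)$ has columns indexed by the axes in $S$ and rows indexed by the others. The *unfolding norm* is

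$$\|T\|_{\rm u}=\min\Big\{\sum_{S\subseteq[p]}\|\mathrm{Mat}_S(T_S)\|\;:\;\sum_S T_S=T\Big\}.\tag{1.2}$$

Thus $\|T\|_{\rm u}\le1$ as soon as one unfolding has spectral norm at most one. For $p\le2$, (1.2) is the usual norm. It is invariant under permutations of the axes, so symmetrization does not increase it.

We write $T[v_1,\dots,v_j]$ for the contraction of $j$ axes with vectors, and $v^a$ for $a$ repeated arguments. Contracting an axis with $v$, or tensoring with $v$, multiplies $\|T\|_{\rm u}$ by at most $\|v\|$. Hence contracting two axes with a matrix $\rho\succeq0$ multiplies it by at most $\operatorname{tr}\rho$.

For a polynomial $F(u)=\sum_{p\le d}T_p[u^p]$ with symmetric $T_p$, put $\|F\|_{\rm u}=\sum_p\|T_p\|_{\rm u}$. For example, $F(u)=\|Pu^{\otimes p}\|^2$ has $\|F\|_{\rm u}\le1$ for every linear contraction $P$. For $d\ge2$, a **$d$-system** is a nonempty list $\mathcal F$ of at most $N^d$ polynomials of degree at most $d$ with $\|F\|_{\rm u}\le1$, given by their coefficients.

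Running times count real arithmetic operations and Gaussian draws. An $N\times N$ eigendecomposition is counted as $N^3$ operations.

### 1.3 Gaussian priors

Under the prior $\mathcal N(m,\rho)$, possibly degenerate, the Bayes risk in (1.1) is

$$\mathrm{mmse}_\lambda(\rho)=\operatorname{tr}\big[\rho(I+\lambda^2\rho)^{-1}\big].$$

The largest such risk among Gaussians near $V$ is

$$G_\lambda(V,\zeta)=\sup\big\{\mathrm{mmse}_\lambda(\rho)\;:\;g\sim\mathcal N(m,\rho),\ \mathbf E\,\mathrm{dist}(g,V)^2\le\zeta^2\big\}.\tag{1.3}$$

This quantity always gives a lower bound.

**Lemma 1.1.** *For every nonempty $V\subseteq\mathbb B$, $\lambda>0$ and $\zeta\in(0,1/2]$,*

$$R_\lambda(V)\ge G_\lambda(V,\zeta)-28\sqrt\zeta .$$

## 2 Gaussian Surrogates

The first theorem makes no assumption on the signal beyond its norm.

**Theorem 2.1.** *Fix $d\ge2$ and $\varepsilon,\eta\in(0,1)$. There are a constant $C=C(d,\varepsilon,\eta)$ and a randomized algorithm with the following properties. Its input is a $d$-system $\mathcal F$, a number $\lambda\ge N^{1/4+\varepsilon}$, and $X=\lambda x+Z$ with $x\in\mathbb B$. In $C(|\mathcal F|N^d+N^3)\log N$ operations it returns $\hat x\in\mathbb B$ and a law $\mathcal N(m,\rho)$ with*

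$$\|m\|^2+\operatorname{tr}\rho\le C,\qquad\|\rho\|\le CN^{-1/2}.\tag{2.1}$$

*With probability $1-o(1)$,*

$$\max_{F\in\mathcal F}\big|F(x)-\mathbf E_{g\sim\mathcal N(m,\rho)}F(g)\big|\le\eta .\tag{2.2}$$

*Moreover, for all large $N$,*

$$\mathbf E\|\hat x-x\|^2\le\mathbf E\,\mathrm{mmse}_\lambda(\rho)+\eta .\tag{2.3}$$

*Both statements are uniform in $x$, $\lambda$ and $\mathcal F$.*

The exponent comes from measuring noise in two ways. For a random vector $e\in\mathbb R^N$, not necessarily centered, define a strong and a weak norm by

$$\|e\|_{\rm s}^2=\mathbf E\|e\|^2,\qquad \|e\|_{\rm w}^2=\sup\big\{\mathbf E\,e^\top\Pi e\;:\;0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le\sqrt N\big\}.\tag{2.4}$$

The weak norm sees only the top $\sqrt N$ eigenvalues of $\mathbf Eee^\top$. The error $Z/\lambda$ has strong norm $\sqrt N/\lambda$, which may be large. Its weak norm is $N^{1/4}/\lambda$, which is small exactly when $\lambda\gg N^{1/4}$.

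**Lemma 2.2.** *Let $p\ge1$, let $e_1,\dots,e_p$ be independent with finite second moments, and let $T$ have order $p+1$ with $\|T\|_{\rm u}\le1$. Then $f=T[e_1,\dots,e_p]$ satisfies*

$$\|f\|_{\rm w}\le2^{p/2}\prod_i\|e_i\|_{\rm w},\qquad \|f\|_{\rm s}\le2^{p/2}\max_i\,\|e_i\|_{\rm s}\prod_{j\ne i}\|e_j\|_{\rm w}.\tag{2.5}$$

Suppose a polynomial vector field is evaluated on independent noisy copies of $x$. By (2.5), the nonlinear part of its error is much smaller than the original noise. We cancel the linear part by subtracting a spectrally truncated estimate of the Jacobian. What remains is a new vector, which we can observe with polynomially less noise.

Now suppose a candidate Gaussian violates (2.2). Gaussian interpolation supplies a vector field for which one of two things happens. Either the truncated Jacobian reveals an error in the covariance, or the new vector is correlated with part of the signal. In the first case we update the covariance. In the second we move that part of the signal to a level with less noise. After $O(1/\varepsilon)$ levels the noise is negligible.

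## 3 Minimax Recovery

For a nonempty class $V\subseteq\mathbb B$, collect the points that a system $\mathcal F$ cannot distinguish from a member of $V$:

$$V^{\mathcal F,\eta}=\big\{u\in\mathbb B\;:\;\max_{F\in\mathcal F}|F(u)-F(x)|\le\eta\ \text{ for some }x\in V\big\}.\tag{3.1}$$

If $V$ is defined by the inequalities $F\le0$, then every point of (3.1) satisfies $F\le\eta$.

**Theorem 3.1.** *Fix $d\ge2$ and $\varepsilon,\eta\in(0,1)$. There is a polynomial-time estimator $\hat x(X,\lambda,\mathcal F)$ such that, for all large $N$, every $d$-system $\mathcal F$, every $\lambda\ge N^{1/4+\varepsilon}$ and every nonempty $V\subseteq\mathbb B$,*

$$\sup_{x\in V}\mathbf E\|\hat x-x\|^2\le R_\lambda(V^{\mathcal F,\eta})+\eta .\tag{3.2}$$

The estimator does not depend on $V$, so it adapts to the unknown values of the polynomials. The enlargement of $V$ can be removed when approximate solutions lie near exact ones.

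**Definition.** A sequence of nonempty classes $V=V_N\subseteq\mathbb B$ is **stable** if the following holds for each $\zeta>0$. There are $d$ and $\eta>0$, independent of $N$, and $d$-systems $\mathcal F=\mathcal F_N$ such that every point of $V^{\mathcal F,\eta}$ is within distance $\zeta$ of $V$.

**Theorem 3.2.** *Let $V$ be stable, fix $\varepsilon\in(0,1)$, and let $\lambda=\lambda_N\ge N^{1/4+\varepsilon}$.*

1. *For every $\delta>0$ there is a polynomial-time estimator, which takes as input a system from the definition of stability, such that for all large $N$,*
$$\sup_{x\in V}\mathbf E\|\hat x-x\|^2\le R_\lambda(V)+\delta .$$
2. *Gaussian priors are asymptotically least favorable:*
$$\lim_{\zeta\to0}\ \limsup_{N\to\infty}\ \big|R_\lambda(V)-G_\lambda(V,\zeta)\big|=0 .$$

In this range of $\lambda$, then, a stable class can resist efficient recovery for only one reason. It must nearly contain a Gaussian cloud with non-negligible variance spread over at least a constant multiple of $\lambda^2$ dimensions.

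**Optimality of the exponent.** Cubical rank-one tensors of order three form a stable class, by Proposition 4.1. Part 1 with any exponent below $1/4$ would therefore refute the tensor PCA conjecture.

For Theorem 2.1 the obstruction is unconditional. With $F(u)=\|u\|^2$ and $\eta<1/2$, property (2.2) distinguishes $x=0$ from $x$ uniform on $\{\pm N^{-1/2}\}^N$. The $\chi^2$-divergence between the two laws of $X$ is $\cosh(\lambda^2/N)^N-1\le e^{\lambda^4/2N}-1$. This tends to zero when $\lambda=o(N^{1/4})$.

## 4 Exact Recovery

We first list some stable classes. In the tensor examples, $N$ is the number of entries and all axes have length at least two.

**Proposition 4.1.** *The following classes are stable.*

1. *The set $\{u\in\mathbb B:F(u)\le c\text{ for all }F\in\mathcal F\}$, where $d$ and $c>0$ are fixed and $\mathcal F$ is any $d$-system of homogeneous polynomials of positive degree.*
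2. *The zero set $V=\{u\in\mathbb B:Pu^{\otimes p}=0\}$, where $p$ is fixed and $\|P\|\le1$, provided that $\mathrm{dist}(u,V)\le\phi(\|Pu^{\otimes p}\|)$ on $\mathbb B$ for a fixed increasing function $\phi$ with $\phi(0+)=0$.*
3. *Tensors in $\mathbb B$ of fixed order and arbitrary shape with prescribed constant bounds on their Tucker ranks, or on their tensor-train ranks.*
4. *Tensors in $\mathbb B$ of rank at most one, of arbitrary shape and arbitrary order, which may grow with $N$.*
5. *Any union of polynomially many classes that are stable with common parameters $d(\zeta)$ and $\eta(\zeta)$.*

The first family shows the scope of Theorem 3.2. Its polynomials are arbitrary apart from homogeneity and the bounds on degree, norm and number.

**Theorem 4.2.** *Let $V$ be stable and fix $\varepsilon\in(0,1)$ and $\delta>0$. Suppose we observe $n$ i.i.d. vectors with mean $x\in V$ and covariance at most $\mu I$, where $\mu\ge1$ is known and $\lambda:=\sqrt{n/\mu}\ge N^{1/4+\varepsilon}$. Given a system from the definition of stability, an estimator running in time polynomial in $n$ and $N$ has risk at most $R_\lambda(V)+\delta$ for all large $N$.*

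*If, for every fixed $\zeta>0$, the class $V$ has a $\zeta$-net of cardinality $e^{o(\lambda^2)}$, then $R_\lambda(V)\to0$.*

For completion, take the observations to be $Nx_i\mathbf e_i$, with $i$ uniform in $[N]$ and $\mathbf e_i$ the coordinate vector. The hypothesis holds when $\|x\|_\infty^2\le\mu/N$. For Gaussian compressed sensing, take $\langle a,x\rangle a$ with $a\sim\mathcal N(0,I_N)$ and $\mu=2$. Hence every stable class of metric entropy at most $N^{1/2+o(1)}$ can be recovered efficiently, to any fixed accuracy, from $\mu N^{1/2+2\varepsilon}$ measurements.

For rank-one tensors of order $k$ with longest axis $n_*$, every other axis has length at most $\sqrt N$, and $k\le\log_2N$. The entropy at fixed $\zeta$ is therefore $O(n_*+\sqrt N\log^2N)$. Efficient recovery follows when $\lambda\ge N^{1/4+\varepsilon}$ and $\lambda\gg\sqrt{n_*}$. These are the two scales found in [7], now with no restriction on the order.

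## 5 Conclusion

For stable polynomial models, any statistical–computational gap of constant size in the risk lies below $N^{1/4+o(1)}$. Under its hardness conjecture, tensor PCA is thus extremal among all such models.

The results have three limitations. They say nothing about the window $\lambda=N^{1/4+o(1)}$. Their errors are additive, so they do not give the rate at which a small risk vanishes. Finally, the constants grow very quickly with $d$, $1/\varepsilon$ and $1/\eta$, and the algorithm is not proposed for practical use.

## Proofs

**Proof of Lemma 1.1.** The argument uses continuity of mutual information under couplings, in the spirit of [24]. Let $g$ be admissible in (1.3). Using a countable dense subset of $V$, choose a measurable $\xi=\xi(g)\in V$ with $\mathbf E\|g-\xi\|^2\le4\zeta^2$. Then $\mathbf E\|g\|^2\le4$.

For a square-integrable vector $y$, let $I_y(t)$ be the mutual information between $y$ and $\sqrt t\,y+Z$, and let $D_y(t)$ be the corresponding Bayes risk. The function $D_y$ is nonincreasing and at most $\mathbf E\|y\|^2$, and $I_y'=D_y/2$ by [10]. With independent standard Gaussians $Z_1,Z_2$, write

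$$\sqrt t\,g+Z=\big(\sqrt t\,\xi+\sqrt{1-\zeta}\,Z_1\big)+\big(\sqrt t\,(g-\xi)+\sqrt\zeta\,Z_2\big).$$

The two summands are conditionally independent given $g$. Data processing gives

$$I_g(t)\le I_\xi\big(t/(1-\zeta)\big)+I_{g-\xi}(t/\zeta)\le I_\xi(t)+6\zeta t .$$

The same argument applies with $g$ and $\xi$ exchanged. For $t=\lambda^2$ and $h=\sqrt\zeta$, it follows that

$$\tfrac{ht}2D_\xi(t)\ge I_\xi(t+ht)-I_\xi(t)\ge\tfrac{ht}2D_g(t+ht)-6\zeta t(2+h).$$

We sharpen the last error term using $D_\xi\le1$. In the direction displayed first, this bound gives $I_g(s)\le I_\xi(s)+3\zeta s$. Applying it at $s=t+ht$ replaces $6\zeta t(2+h)$ by $3\zeta t(1+h)+6\zeta t\le12\zeta t$.

The Gaussian formula gives $D_g(t+ht)\ge D_g(t)/(1+h)\ge D_g(t)-4h$. Hence $R_\lambda(V)\ge D_\xi(t)\ge\mathrm{mmse}_\lambda(\rho)-28\sqrt\zeta$. □

**Proof of Lemma 2.2.** We first record some facts that are also used later. We have $\|e\|_{\rm w}\le\|e\|_{\rm s}$, and a deterministic matrix $A$ multiplies either norm by at most $\|A\|$. Fewer than $\sqrt N$ eigenvalues of $\Sigma=\mathbf Eee^\top$ exceed $\|e\|_{\rm w}^2/\sqrt N$. Splitting the spectrum there gives positive semidefinite matrices with

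$$\Sigma=\Sigma'+\Sigma'',\qquad\operatorname{tr}\Sigma'\le\|e\|_{\rm w}^2,\qquad\|\Sigma''\|\le\frac{\|e\|_{\rm w}^2}{\sqrt N},\qquad\operatorname{tr}\Sigma''\le\|e\|_{\rm s}^2 .\tag{A.1}$$

Normalize $\|e_i\|_{\rm w}=1$, and label the uncontracted axis $0$. By the triangle inequality, we may assume that a single unfolding $Q=\mathrm{Mat}_S(T)$ has $\|Q\|\le1$. After transposing if necessary, $0\in S$. For $\Sigma_0\succeq0$, independence gives

$$\mathbf Ef^\top\Sigma_0f=\big\langle T,(\Sigma_0\otimes\Sigma_1\otimes\dots\otimes\Sigma_p)T\big\rangle,\qquad\Sigma_i=\mathbf Ee_ie_i^\top .$$

Expand using (A.1). Each of the $2^p$ terms has the form $\operatorname{tr}(Q^\top\Gamma_2Q\Gamma_1)$, where $\Gamma_1$ and $\Gamma_2$ are Kronecker products over $S$ and its complement. Such a term is at most both $\operatorname{tr}(\Gamma_1)\|\Gamma_2\|$ and $\|\Gamma_1\|\operatorname{tr}(\Gamma_2)$.

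A factor $\Sigma_i'$ has trace and norm at most one. A factor $\Sigma_i''$ has trace at most $\sqrt N$ and norm at most $1/\sqrt N$. If $\Gamma_1$ contains $a$ factors of the second kind and $\Gamma_2$ contains $b$, the term is at most

$$\min\big\{\operatorname{tr}(\Sigma_0)\,N^{(a-b)/2},\ \|\Sigma_0\|\,N^{(b-a)/2}\big\}.\tag{A.2}$$

Take $\Sigma_0=\Pi$ as in (2.4). The second bound is at most one if $b\le a$, and the first is at most one if $b\ge a+1$. This proves the weak inequality.

Now take $\Sigma_0=I$. Then (A.2) is at most one unless $b=a+1$. In that case, use $\operatorname{tr}\Sigma_i''\le\|e_i\|_{\rm s}^2$ for one factor of $\Gamma_2$ to obtain $\|\Gamma_1\|\operatorname{tr}\Gamma_2\le\|e_i\|_{\rm s}^2$. Since $\|e_i\|_{\rm s}\ge1$, the strong inequality follows. □

**Proof of Theorem 2.1.** Put

$$M=\lceil N^\varepsilon\rceil,\qquad\theta=N^{-\varepsilon/4},\qquad L=\lceil1/\varepsilon\rceil+1,\qquad B=2^L,\qquad r_\ell=\theta^{\ell+1-L}.$$

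Thus $r_0\ge N^{1/4}$, $r_{\ell+1}=\theta r_\ell$ and $r_L=\theta$. Call a matrix $\sigma\succeq0$ *flat* if $\operatorname{tr}\sigma\le1$ and $\|\sigma\|\le N^{-1/2}$. Equivalently, $\sqrt N\sigma$ is admissible in (2.4).

*Step 1: independent observations.* Generate independent standard Gaussian vectors $z_1,\dots,z_M$ with average $\bar z$, and set

$$Y_i=\lambda^{-1}\big(X+\sqrt M(z_i-\bar z)\big).$$

A covariance calculation shows that these are independent $\mathcal N(x,M\lambda^{-2}I)$ vectors. From now on we use only the following property:

$$Y_1,\dots,Y_M\text{ are i.i.d.},\qquad\mathbf EY_i=x,\qquad\operatorname{Cov}(Y_i)\preceq(1+o(1))M\lambda^{-2}I.\tag{A.3}$$

In particular, $\|Y_i-x\|_{\rm w}=O(\theta^2)$ and $\|Y_i-x\|_{\rm s}=O(r_0)$. Probabilities and norms below are conditional on the observations already used.

*Step 2: samplers.* A *sampler* for a vector $u$ is a map, known to the algorithm, from unused observations to $\mathbb R^N$. A *draw* evaluates the map on observations that are then discarded, so different draws are independent. The map may depend on the past. The target $u$ may depend on the past and on $x$, and it is not known to the algorithm.

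A sampler has *level* $\ell$ and *cost* $C_0$ if a draw uses at most $C_0$ observations and $C_0N^d$ operations, and its error $e$ satisfies

$$\|e\|_{\rm w}\le C_0\theta^2,\qquad\|e\|_{\rm s}\le C_0r_\ell .$$

Thus $x$ has a sampler of level $0$. A sampler of level $\ell+1$ also has level $\ell$, and bounded linear combinations preserve the level. In Steps 2–4, implied constants may depend on the costs. Step 5 bounds all costs in terms of $d,\varepsilon,\eta$.

Suppose $u_1,\dots,u_p$ are bounded vectors with samplers, and $T$ is a known tensor of order $p\le d$ with bounded unfolding norm. Independent draws $\tilde u_i$ then satisfy

$$\mathbf E\big(T[\tilde u_1,\dots,\tilde u_p]-T[u_1,\dots,u_p]\big)^2=O(\theta^4).\tag{A.4}$$

To see this, expand in the errors and contract the deterministic arguments. Then tensor with a fixed unit vector and apply the weak inequality in (2.5).

*Step 3: linearization.* Let $\ell<L$. Suppose $v$ and $\Delta$ have norm at most $B$ and have samplers of levels $\ell+1$ and $\ell$, respectively. Let $T_{ab}$ be known symmetric tensors of order $a+b+1\le d$ with bounded unfolding norms, and put

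$$\psi=\sum_{a,b}T_{ab}[v^a,\Delta^b],\qquad J=\sum_{a,\,b\ge1}b\,T_{ab}[v^a,\Delta^{b-1}].\tag{A.5}$$

The symmetric matrix $J$ is the Jacobian of $\psi$ with respect to $\Delta$. Let $K\ge1$ be a known constant with $\|J\|\le K$.

**Claim.** *From $O(1)$ observations we can compute a symmetric matrix $A$ with $\|A\|\le2K$ such that:*

*(i) $\mathbf E\operatorname{tr}[\sigma(A-J)^2]=O(\theta^4)$, uniformly over fixed flat $\sigma$;*

*(ii) with probability $1-O(\theta^2)$ over $A$, an explicit map is a sampler of level $\ell+1$ and cost $O(1)$ for $\psi-A\Delta$.*

To prove the claim, form $\hat J$ by replacing each argument in the formula for $J$ with an independent draw. This matrix is symmetric. Let $z$ be an independent standard Gaussian vector, so that $\|z\|_{\rm w}=N^{1/4}$. Every term in the expansion of $(\hat J-J)z$ contains $z$ and at least one error. By Lemma 2.2, this vector has weak norm $O(\theta^2N^{1/4})$. Its second moment matrix is $\mathbf E(\hat J-J)^2$. Therefore

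$$\nu:=\sup_{\sigma\text{ flat}}\big(\mathbf E\|(\hat J-J)\sigma^{1/2}\|_F^2\big)^{1/2}=O(\theta^2).$$

Let $Q$ be the spectral projector of $\hat J$ onto eigenvalues of modulus greater than $2K$. Set $A=(I-Q)\hat J$ and

$$q=\sup_{\sigma\text{ flat}}\big(\mathbf E\|Q\sigma^{1/2}\|_F^2\big)^{1/2}\le1 .$$

If $\sigma$ is flat, then so is $J\sigma J/K^2$. Hence $\mathbf E\|QJ\sigma^{1/2}\|_F^2\le K^2q^2$. Also,

$$2K\|Q\sigma^{1/2}\|_F\le\|Q\hat J\sigma^{1/2}\|_F\le\|(\hat J-J)\sigma^{1/2}\|_F+\|QJ\sigma^{1/2}\|_F .$$

Taking $L^2$ norms and then the supremum gives $2Kq\le\nu+Kq$, so $Kq\le\nu$. Since $A-J=(I-Q)(\hat J-J)-QJ$, the expectation in (i) is at most $4\nu^2$.

For (ii), fix $A$. Take independent draws $v_1,\dots,v_d$ of $v$ and $\Delta^{(1)},\dots,\Delta^{(d)}$ of $\Delta$. With superscripts read modulo $d$, return

$$\frac1d\sum_{i=1}^d\Big(\sum_{a,b}T_{ab}\big[v_1,\dots,v_a,\Delta^{(i+1)},\dots,\Delta^{(i+b)}\big]-A\Delta^{(i)}\Big).\tag{A.6}$$

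Expand (A.6) in the errors. The constant term is $\psi-A\Delta$, and every other term has weak norm $O(\theta^2)$. For the strong norm there are three cases.

- Terms with at least two errors are $O(\theta^2r_\ell)$, by Lemma 2.2.
- Terms whose only error comes from a draw of $v$ are $O(r_{\ell+1})$.
- The remaining terms sum to $d^{-1}\sum_i(J-A)e_i$, where $e_i=\Delta^{(i)}-\Delta$.

In the last case, decompose $\mathbf Ee_1e_1^\top$ as in (A.1). Given $A$,

$$\|(J-A)e_1\|_{\rm s}^2\le9K^2\operatorname{tr}\Sigma'+\operatorname{tr}[\Sigma''(A-J)^2].$$

The first term is $O(\theta^4)$, hence $O(r_{\ell+1}^2)$. If $e_1$ is not identically zero, the matrix $\Sigma''/\|e_1\|_{\rm s}^2$ is flat and does not depend on $A$. By (i), the second term has mean $O(\theta^4r_\ell^2)$. By Markov's inequality, it is at most $\theta^2r_\ell^2=r_{\ell+1}^2$ with probability $1-O(\theta^2)$. This proves the claim.

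*Step 4: testing a Gaussian model.* The algorithm maintains a sampler of level $\ell$ for a vector $x_\ell$, for each $0\le\ell\le L$, with $x_0=x$. It also maintains symmetric matrices $H_0,\dots,H_{L-1}$. Initially $x_1=\dots=x_L=0$ and every $H_\ell=0$.

Put $\Delta_\ell=x_\ell-x_{\ell+1}$. The updates will preserve $\|\Delta_\ell\|\le\|x_\ell\|$. This gives $\|x_{\ell+1}\|\le2\|x_\ell\|$, so all these vectors have norm at most $B$. Define

$$\omega_\ell=\frac{B^2e^{H_\ell}}{1+\operatorname{tr}e^{H_\ell}},\qquad\rho_\ell=P_\ell\,\omega_\ell,\qquad\rho=\sum_{\ell<L}\rho_\ell,$$

where $P_\ell$ projects onto the eigenspaces of $\omega_\ell$ with eigenvalue at most $B^2N^{-1/2}$. Then $\rho_\ell/B^2$ is flat, and $I-P_\ell$ has rank at most $\sqrt N$.

A *round* begins by drawing from the sampler of $x_L$ and projecting onto the ball of radius $B$. Call the result $m$. The current model is $\mathcal N(m,\rho)$, and it satisfies (2.1). The round then tests a polynomial $F$ of degree at most $d$ with $\|F\|_{\rm u}\le(B+1)^2$. The polynomial may depend on $m$ and on the past.

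Let $g_\ell\sim\mathcal N(0,\rho_\ell)$ be independent, and consider

$$\gamma_\ell(s)=x_{\ell+1}+s\Delta_\ell+\sqrt{1-s^2}\,g_\ell+\sum_{i<\ell}g_i,\qquad0\le s\le1 .$$

We have $\gamma_0(1)=x$, $\gamma_\ell(0)=\gamma_{\ell+1}(1)$ and $\gamma_{L-1}(0)\sim\mathcal N(x_L,\rho)$. Differentiation in $s$ and Gaussian integration by parts give

$$F(x)-\mathbf E_{\mathcal N(x_L,\rho)}F=\sum_{\ell<L}\big(\langle\Delta_\ell,\psi_\ell\rangle-\operatorname{tr}(\rho_\ell J_\ell)\big),\tag{A.7}$$

where

$$\psi_\ell=\int_0^1\mathbf E\,\nabla F(\gamma_\ell(s))\,ds,\qquad J_\ell=\int_0^1s\,\mathbf E\,\nabla^2F(\gamma_\ell(s))\,ds .$$

This pair has the form (A.5), with $v=x_{\ell+1}$ and $\Delta=\Delta_\ell$. By Wick's formula, each $T_{ab}$ is a bounded linear combination of coefficient tensors of $F$ contracted with copies of $\rho_0,\dots,\rho_\ell$. These tensors are known and can be computed in $O(N^d)$ operations. By Section 1.2, their unfolding norms, as well as $\|\psi_\ell\|$ and $\|J_\ell\|$, are at most a constant $K=K(d,\varepsilon)\ge1$. This constant does not depend on the sampler costs.

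Apply the claim to obtain $A_\ell$, and put

$$A_\ell'=P_\ell A_\ell P_\ell,\qquad w_\ell=\psi_\ell-A_\ell'\Delta_\ell .$$

Both $\|A'_\ell\|$ and $\|w_\ell\|$ are at most $K'=3KB$. For the error $e$ of a draw of $\Delta_\ell$,

$$(A_\ell-A_\ell')e=(I-P_\ell)A_\ell e+P_\ell A_\ell(I-P_\ell)e .$$

As $I-P_\ell$ is admissible in (2.4), this vector has strong norm at most $4K\|e\|_{\rm w}=O(\theta^2)$. Add $(A_\ell-A'_\ell)$ times a draw of $\Delta_\ell$ to (A.6). On the event in (ii), the result is a sampler of level $\ell+1$ for $w_\ell$.

Since $\operatorname{tr}(\omega_\ell A_\ell')=\operatorname{tr}(\rho_\ell A_\ell)$, the $\ell$-th summand of (A.7) equals

$$\alpha_\ell+\beta_\ell+\operatorname{tr}[\rho_\ell(A_\ell-J_\ell)],\qquad\alpha_\ell=\langle\Delta_\ell,w_\ell\rangle,\quad\beta_\ell=\Delta_\ell^\top A_\ell'\Delta_\ell-\operatorname{tr}(\omega_\ell A_\ell').\tag{A.8}$$

The round estimates every $\alpha_\ell$ and $\beta_\ell$ using (A.4). Let $\kappa=\eta/(40L)$. Call the round *good* if all of the following hold:

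- $\|m-x_L\|\le\theta^{1/2}$;
- the event in (ii) occurs for every $\ell$;
- $|\operatorname{tr}[\rho_\ell(A_\ell-J_\ell)]|\le\kappa$ for every $\ell$;
- all estimates of $\alpha_\ell$ and $\beta_\ell$ are accurate to within $\kappa$.

A round is good with conditional probability $1-O(\theta)$. This follows from $r_L=\theta$, the claim, (A.4) and Markov's inequality. For the third item we also use $|\operatorname{tr}(\rho_\ell D)|^2\le B^2\operatorname{tr}(\rho_\ell D^2)$ for symmetric $D$.

The round *passes* if all estimates have modulus at most $2\kappa$. If a good round passes, (A.7) has modulus at most $7L\kappa$. Replacing $x_L$ by $m$ changes the Gaussian expectation by $O(\theta^{1/2})$. For large $N$, therefore,

$$\big|F(x)-\mathbf E_{\mathcal N(m,\rho)}F\big|\le8L\kappa=\eta/5 .\tag{A.9}$$

*Step 5: updates.* If the round does not pass, choose an estimate of modulus greater than $2\kappa$, and let $\varsigma$ be its sign. In a good round, the quantity being estimated has sign $\varsigma$ and modulus at least $\kappa$. We make one of two updates.

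- *Vector update*, if the quantity is $\alpha_\ell$. Replace $x_{\ell+1}$ by $x_{\ell+1}+\varsigma\kappa K'^{-2}w_\ell$, combining the two samplers. Reset $x_j=0$ for $j>\ell+1$, and reset every $H_j$ to zero.
- *Matrix update*, if the quantity is $\beta_\ell$. Replace $H_\ell$ by $H_\ell+\varsigma\kappa(BK')^{-2}A_\ell'$.

We count the updates as long as all rounds are good. A vector update decreases $\|\Delta_\ell\|^2$ by at least $\kappa^2/K'^2$ and leaves $\Delta_0,\dots,\Delta_{\ell-1}$ unchanged. Together with the reset, this preserves $\|\Delta_j\|\le\|x_j\|$ for all $j$. The integer tuple

$$\big(\lfloor K'^2\|\Delta_j\|^2/\kappa^2\rfloor\big)_{0\le j<L}$$

decreases strictly in lexicographic order. So there are at most $(1+B^2K'^2/\kappa^2)^L$ vector updates, a bound independent of the sampler costs.

The maintained samplers change only in vector updates, and each new cost is bounded in terms of the old costs and $d,\varepsilon,\eta$. Hence all costs are bounded by a constant depending only on $d,\varepsilon,\eta$.

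Between vector updates the $\Delta_\ell$ are fixed. Consider the potential

$$\Phi_\ell(H)=B^2\log(1+\operatorname{tr}e^H)-\Delta_\ell^\top H\Delta_\ell .$$

It is nonnegative because $\|\Delta_\ell\|\le B$, and $\Phi_\ell(0)=B^2\log(N+1)$. Its derivative at $H_\ell$ in the direction $A_\ell'$ is $-\beta_\ell$.

Its second derivative in a symmetric direction $D$ is everywhere at most $B^2\|D\|^2$. Indeed, in an eigenbasis of $H$, with eigenvalues $h_i$ and the usual convention for equal eigenvalues,

$$\frac{d^2}{dt^2}\Big|_{t=0}\operatorname{tr}e^{H+tD}=\sum_{i,j}D_{ij}^2\,\frac{e^{h_i}-e^{h_j}}{h_i-h_j}\le\operatorname{tr}(D^2e^H).$$

A matrix update therefore decreases $\Phi_\ell$ by at least $\kappa^2/(2B^2K'^2)$. In total there are $O(\log N)$ updates.

*Step 6: the algorithm.* First estimate $F(x)$ for each $F\in\mathcal F$ by the median $c_F$ of $O(\log N)$ independent estimates from (A.4). The same observations serve for every $F$. By Hoeffding's inequality and a union bound, $\max_F|c_F-F(x)|\le\eta/5$ with probability $1-o(1)$.

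Then run rounds, choosing the test after $m$ is drawn.

- If some $F\in\mathcal F$ has $|\mathbf E_{\mathcal N(m,\rho)}F-c_F|>\eta/2$, test that $F$. By (A.9), a good round cannot pass, so an update follows.
- Otherwise, test
$$F_*(u)=\|(I-W)(u-m)\|^2,\qquad W=\lambda^2\rho(I+\lambda^2\rho)^{-1}.$$
Here $\|F_*\|_{\rm u}\le(B+1)^2$. Stop if this round passes, and update if it does not.

If the number of rounds or of vector updates exceeds the bounds implied by Step 5, abort and return zeros.

With probability $1-o(1)$, the $c_F$ are accurate and every round is good, since $\theta\log N\to0$. On this event the algorithm stops without aborting, (2.2) holds, and (A.9) holds for $F_*$. Each round takes $O(|\mathcal F|N^d+N^3)$ operations, which gives the stated running time.

All of this uses $O(\log N)=o(M)$ observations, which we reserve in advance. Let $\bar Y$ be the average of the others. It is independent of the model, and its covariance is at most $(1+o(1))\lambda^{-2}I$. Let $\hat x$ be the projection of $m+W(\bar Y-m)$ onto $\mathbb B$. On the event above, its conditional risk is at most

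$$F_*(x)+(1+o(1))\frac{\operatorname{tr}W^2}{\lambda^2}\le\operatorname{tr}\Big[\rho(I-W)^2+\frac{W^2}{\lambda^2}\Big]+\frac\eta5+o(1)=\mathrm{mmse}_\lambda(\rho)+\frac\eta5+o(1).$$

Here we used $\lambda^{-2}\operatorname{tr}W^2\le\operatorname{tr}\rho=O(1)$. Off the event, the loss is at most four. This proves (2.3). □

**Proof of Theorem 3.1.** Add $\|u\|^2$ to $\mathcal F$, which gives a $(d+1)$-system. Apply Theorem 2.1 with a fixed accuracy $\eta'$ satisfying $(2+d2^d)\eta'\le\eta$. Fix $x\in V$ and an output satisfying (2.2), and let $g\sim\mathcal N(m,\rho)$.

By (2.1) and the Gaussian Poincaré inequality, each polynomial in the list satisfies

$$\operatorname{Var}F(g)\le\|\rho\|\,\mathbf E\|\nabla F(g)\|^2=O(N^{-1/2}).$$

Gaussian hypercontractivity states that $\|f\|_{L^s}\le(s-1)^{d/2}\|f\|_{L^2}$ for $s\ge2$ and polynomials $f$ of degree at most $d$. Take $s=4d+4$ and apply Markov's inequality and a union bound. With probability $1-O(1/N)$, all these polynomials are within $\eta'$ of their means.

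On that event, $\|g\|\le1+\eta'$ and $|F(g)-F(x)|\le2\eta'$ for all $F\in\mathcal F$. Each $F$ is $d2^d$-Lipschitz on the ball of radius two. So the projection of $g$ onto $\mathbb B$ lies in $V^{\mathcal F,\eta}$ and is within $\eta'$ of $g$. As $\mathbf E\|g\|^4=O(1)$, it follows that

$$\mathbf E\,\mathrm{dist}(g,V^{\mathcal F,\eta})^2\le\eta'^2+o(1)\le4\eta'^2 .$$

Thus $\mathrm{mmse}_\lambda(\rho)\le G_\lambda(V^{\mathcal F,\eta},2\eta')$ with probability $1-o(1)$, while $\mathrm{mmse}_\lambda(\rho)\le C$ always. By (2.3), for large $N$,

$$\sup_{x\in V}\mathbf E\|\hat x-x\|^2\le G_\lambda(V^{\mathcal F,\eta},2\eta')+2\eta'.\tag{A.10}$$

Choose $\eta'$ so that also $28\sqrt{2\eta'}+2\eta'\le\eta$. Lemma 1.1 then gives (3.2). □

**Proof of Theorem 3.2.** Fix $\zeta\in(0,1/4]$, and take $d$, $\eta<1$ and $\mathcal F$ from the definition of stability. Use (A.10) with $2\eta'\le\zeta$. Since $\mathrm{dist}(g,V)\le\mathrm{dist}(g,V^{\mathcal F,\eta})+\zeta$, we have $G_\lambda(V^{\mathcal F,\eta},2\eta')\le G_\lambda(V,2\zeta)$. Together with Lemma 1.1, this gives, for large $N$,

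$$G_\lambda(V,2\zeta)-28\sqrt{2\zeta}\ \le\ R_\lambda(V)\ \le\ \sup_{x\in V}\mathbf E\|\hat x-x\|^2\ \le\ G_\lambda(V,2\zeta)+\zeta .$$

Both statements follow because $\zeta$ is arbitrary. □

**Proof of Proposition 4.1.**

(1) If $u\in V^{\mathcal F,\eta}$, then $F(u)\le c+\eta$ for all $F\in\mathcal F$. By homogeneity, $cu/(c+\eta)\in V$. This point is within $\eta/c$ of $u$.

(2) Use the single polynomial $\|Pu^{\otimes p}\|^2$.

(3) Consider a constraint $\operatorname{rank}\mathrm{Mat}_S(u)\le r$, where $S$ is now a set of axes of the signal tensor. Let $s_1\ge s_2\ge\cdots$ be the squared singular values of this unfolding, and put $t_S=\sum_{i>r}s_i$. Let $P_S$ be the orthogonal projector that antisymmetrizes the $S$-indices of $r+1$ copies of $u$. Then

$$F_S(u)=\|P_Su^{\otimes(r+1)}\|^2=\sum_{i_1<\dots<i_{r+1}}s_{i_1}\cdots s_{i_{r+1}}\ge\frac{t_S^{\,r+1}}{(r+1)!}.$$

The inequality holds because deleting at most $r$ of the $s_i$ leaves a sum of at least $t_S$. Each $F_S$ has unfolding norm at most one and vanishes on $V$. The truncation bounds for the higher-order SVD [6] and the tensor-train SVD [22] state that $\mathrm{dist}(u,V)^2\le\sum_St_S$, summed over the defining unfoldings. Stability follows.

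(4) Let $\Pi$ be the orthogonal projector that symmetrizes each of the $k$ pairs of corresponding axes of $u\otimes u$. The polynomial $F(u)=\|(I-\Pi)u^{\otimes2}\|^2$ vanishes on $V$. Let $u$ be a real unit tensor, and let $1-t$ be its largest squared overlap with a complex unit product tensor $v=v_1\otimes\dots\otimes v_k$. Theorem 1 of [11] states that $F(u)\ge11t/512$, for every order and shape.

It remains to replace $v$ by a real product. Since $u$ is real, $\bar v$ has the same squared overlap with $u$, so $|\langle\bar v,v\rangle|\ge1-2t$. Choose phases for the unit vectors $v_j$ so that $c_j=v_j^\top v_j\ge0$. Then $\operatorname{Re}v_j\perp\operatorname{Im}v_j$ and $\|\operatorname{Re}v_j\|^2=(1+c_j)/2\ge c_j$. The normalized real product $\otimes_j\operatorname{Re}v_j$ thus has squared overlap at least $\prod_jc_j\ge1-2t$ with $v$.

Hence $\mathrm{dist}(u,V)^2=O(t)$. By homogeneity, $\mathrm{dist}(u,V)^4=O(F(u))$ on $\mathbb B$, with an absolute constant. Now apply (2).

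(5) Concatenate the systems, and increase $d$ by a constant to accommodate the longer list. □

**Proof of Theorem 4.2.** Average the observations in $M=\lceil N^\varepsilon\rceil$ disjoint groups of size $\lfloor n/M\rfloor$. Since $n/M\to\infty$, the averages satisfy (A.3). That is the only property of the data used to prove Theorem 2.1 and (A.10). The proof of Theorem 3.2 therefore gives the first statement.

For the second statement, work in model (1.1). Let $\hat x$ be the least squares estimate over a $\zeta$-net of cardinality $e^H$, and let $x'$ be a net point within $\zeta$ of $x$. Then

$$\|\hat x-x\|^2\le\zeta^2+2\lambda^{-1}\langle Z,\hat x-x'\rangle\le\zeta^2+2\lambda^{-1}\,\Xi\,\big(\|\hat x-x\|+\zeta\big),$$

where $\Xi$ is the largest modulus of at most $e^H$ standard Gaussian variables. Since $\mathbf E\,\Xi^2=O(1+H)$, we obtain $R_\lambda(V)=O(\zeta^2+(1+H)/\lambda^2)$. Let $N\to\infty$ and then $\zeta\to0$. □
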